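# Traps and Guaranteed Transform Learning for the Adaptive Tensor Nuclear Norm on Gaussian-Factor Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm (ATNN) learns its transform by minimizing a sum of nuclear norms over an orthogonal matrix. This problem is nonconvex, so recovery theorems about minimizers do not tell us whether a solver finds the right transform. We study this question for tensors whose $r$ transformed slices are independent $n\times n$ products of Gaussian factors. For slices of equal scale and rank $R$, low rank turns out to be the difficult case. If $R/n$ is a fixed ratio below $1/4$, $r\ge7$ and $n$ is large, there are superexponentially many (in $r$) sharp spurious local minima. If $R/n\ge1/2$, the large-$n$ objective has none, for any $r$. Adding enough Gaussian noise removes them from the large-$n$ objective at every rank ratio. We then prove that singular value thresholding alternated with Procrustes updates, aided by added noise and small random rotations, finds the transform from any starting point in polynomial time. The slices may have unequal scales and ranks, provided the ranks are at least $n^{1-c}$ and the other size parameters are at most $n^c$, for a small absolute $c>0$. Convergence is exact for clean data of tubal rank at most $n-n^{1-c}$. The error is polynomially small under random missing entries and bounded zero-mean outliers.

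## 1 Introduction

Videos and spectral images are stacks of matrices, and a suitable linear combination of their frames often has much lower rank than the frames themselves. The t-SVD [Kilmer et al., 2013] turns this observation into a regularizer. If $\mathcal T(d)$ denotes the combination of the frontal slices of $\mathcal T$ with coefficient vector $d$, a transform $D$ with columns $d_j$ induces the tensor nuclear norm

$$\sum_j\|\mathcal T(d_j)\|_* . \tag{1}$$

For a prescribed $D$ this norm is convex and has an established recovery theory [Zhang and Aeron, 2017; Lu et al., 2019].

Since the best transform depends on the data, later methods learn it [Kong et al., 2021; Newman and Keegan, 2024]. In the ATNN of Peng et al. [2025], $D$ is a column-orthogonal variable, and the solver alternates singular value thresholding (SVT) with a Procrustes update of $D$. Their simulations give nearly the same phase diagrams for the learned and the true transform. Three questions lie behind this observation:

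1) Does (1), as a function of $D$, have spurious local minima?
2) Can the alternating solver be made to reach the true transform without a good initial guess?
3) Can it do so from incomplete and corrupted data?

Table 1 lists the closest results. Among them, Jin [2026] proves that the entrywise $\ell_4$ norm, used for dictionary learning by Zhai et al. [2020], has no spurious local maxima on the orthogonal group. We borrow from that work the idea of rotating about an extremal entry. However, (1) is nonsmooth and is not a sum over the entries of $D$, and its landscape depends on the rank.

| Work | Objective | Transform | Type of guarantee |
|---|---|---|---|
| Agyei-Kodie et al. [2026] | factorized least squares | fixed | strict-saddle landscape |
| Kong et al. [2021], Peng et al. [2025] | nuclear norm | data-dependent | recovery by minimizers |
| Nakatsukasa et al. [2017] | rank, nuclear norm | one direction at a time | local convergence |
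| Wu and Nadakuditi [2019] | free kurtosis, free entropy | learned | global optima are correct |
| Zhai et al. [2020], Jin [2026] | entrywise $\ell_4$ | learned | no spurious local optima |
| This paper | nuclear norm | learned | landscape, global convergence |

Table 1: Related guarantees, each under its own data model.

We address the three questions for Gaussian-factor tensors, which include the simulation model of Peng et al. The contributions are as follows.

**An Explicit Objective:** After normalization, (1) is uniformly close to a sum of elementary one-dimensional integrals (Theorem 1).

**Traps at Low Rank:** For $r\ge7$ slices of equal scale and equal rank below $n/4$, with $n$ large, we construct sharp spurious minima. They multiply the tubal rank by a power of four and attract the alternating iteration (Theorem 2).

**No Traps at High Rank or with Noise:** For the same slices with added noise of level $\sigma$, the limiting objective has no spurious minima once $R/n+\sigma^2\ge1/2$. This bound is independent of $r$, and for $\sigma=0$ it is within a factor two of optimal (Theorem 3).

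**Global Convergence:** Under a polynomial size condition, the alternating iteration with added noise and small random rotations learns all columns of the transform together, from any start. It is exact on clean rank-deficient data and approximate on degraded data (Theorem 4).

Section 2 introduces the model, Section 3 the limiting objective and the algorithm, and Section 4 the theorems. Section 5 concludes. All proofs are in the supplementary material after the references.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. For $\mathcal Y\in\mathbb R^{n\times n\times n_3}$, put $\mathcal Y(d)=\sum_l d_l\,\mathcal Y(:,:,l)$, so that $(\mathcal Y\times_3A)(d)=\mathcal Y(A^Td)$. The Gram matrix $\Gamma(\mathcal Y)$ is the symmetric matrix with $d^T\Gamma(\mathcal Y)d=|\mathcal Y(d)|^2/n$. The tensor $\mathcal G$ has independent $N(0,1/n)$ entries and is independent of everything else.

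**Definition 1** (Gaussian-factor tensor). *Let $d_1^0,\dots,d_r^0\in\mathbb R^{n_3}$ be fixed orthonormal vectors, and set*

$$\mathcal T_0=\sum_{k=1}^rB_k\otimes d_k^0,\qquad B_k=\sqrt{\lambda_k}\,U_kV_k^T .$$

*Here $0<\lambda_k\le1$, and all entries of $U_k,V_k\in\mathbb R^{n\times R_k}$ are independent $N(0,1/n)$. Put $\theta_k=R_k/n$. The tensor is homogeneous if all $\lambda_k=1$ and all $R_k=R$, and then $\theta=R/n$.*

Complete the $d_k^0$ to an orthogonal matrix $D_0$, and set $\theta_k=0$, $\lambda_k=1$ for $k>r$.

**Definition 2** (degraded observation). *The observation is $\mathcal Y_0=p^{-1}\mathcal P_\Omega(\mathcal T_0+\mathcal E_0)$. The mask $\Omega$ keeps each entry independently with probability $p$, and $\mathcal E_0$ has i.i.d. entries of mean zero. The objects $\mathcal T_0,\Omega,\mathcal E_0$ are independent. The data are clean if $p=1$ and $\mathcal E_0=0$.*

This covers random-sign outliers of any density. We describe an orthogonal $D\in\mathbb R^{n_3\times n_3}$ by $Q=D^TD_0$, whose rows are denoted $q_j$.

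**Definition 3** (objective and traps). *For a tensor $\mathcal Y$, let*

$$f_n(a)=\tfrac1n\|\mathcal Y(D_0a)\|_*,\qquad F_n(Q)=\sum_jf_n(q_j).$$

*A trap is a local minimizer on the orthogonal group that is not a global minimizer.*

For clean data, the ATNN transform is an orthonormal basis of the mode-3 range of $\mathcal T_0$. Restricting to that range gives $n_3=r$. The true transforms then correspond to the signed permutation matrices $Q$.

## 3 Transform Learning via Adaptive Tensor Nuclear Norm Minimization

### 3.1 Modeling Motivation

The nuclear norm has a kink at every rank-deficient matrix. These kinks make the true transform a sharp minimizer. When $R$ is small, however, a mixture of a few slices is also rank-deficient, and the same kinks can hold a wrong transform in place. Noise smooths them out. This suggests learning the transform on a deliberately noisy tensor and returning to the original tensor afterwards.

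### 3.2 The Limiting Objective

Let $\mathcal Y=\mathcal Y_0+\mathcal G\times_3\Sigma^{1/2}$ with a deterministic $\Sigma\succeq0$. The noise level in direction $a$ is $\sigma^2(a)=\frac1n\mathbb E|(\mathcal Y-\mathcal T_0)(D_0a)|^2$. Let $h(x)=x-x^2/2$ for $x\le1$ and $h(x)=1/2$ for $x\ge 1$. Define

$$\psi_a(g)=\sigma^2(a)g^2+\sum_k\theta_k\frac{\lambda_ka_k^2g^2}{1+\lambda_ka_k^2g^2},\qquad f(a)=\frac2\pi\int_0^\infty\frac{h(\psi_a(g))}{g^2}\,dg, \tag{2}$$

and $F(Q)=\sum_jf(q_j)$.

We call $\mathcal Y$ *balanced at level $c$* if $\mathbb E\Gamma(\mathcal Y)=cI$. In that case, for unit $a$,

$$\psi_a(g)=cg^2-\sum_{k\le r}\theta_k\frac{x_k^2}{1+x_k},\qquad x_k=\lambda_ka_k^2g^2. \tag{3}$$

### 3.3 Optimization

Let $\mathrm{SVT}_\tau$ replace each singular value $s$ by $(s-\tau)_+$. One *step on $\mathcal Y$ with threshold $\tau$* is

$$Z_j=\mathrm{SVT}_\tau(\mathcal Y(d_j))\ \ \text{for all } j,\qquad D^+\in\arg\min_{\tilde D^T\tilde D=I}\Big|\mathcal Y-\sum_jZ_j\otimes\tilde d_j\Big|. \tag{4}$$

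These are the $\mathcal B$ and $D$ updates of Peng et al. [2025], with the multiplier and the sparse variable set to zero.

**Algorithm 1.** The input is $\mathcal Y_0$ and any orthogonal $D$.

1. *Add noise.* Put $\hat c=3+\|\Gamma(\mathcal Y_0)\|$ and $\mathcal Y=\mathcal Y_0+\mathcal G\times_3(\hat cI-\Gamma(\mathcal Y_0))^{1/2}$.
2. *Search.* Run $N_1$ rounds. Each round replaces $D$ by $De^{\xi A}$, where $A$ is a uniformly random skew-symmetric matrix with $|A|=1$, and then takes $N_2$ steps on $\mathcal Y$ with threshold $\tau$. Among the initial and end-of-round iterates, keep the one with the smallest objective on $\mathcal Y$.
3. *Refine (clean data with $n_3=r$ only).* Take steps on $\mathcal T_0$ with thresholds $\tau_i=\tau_0(1-\omega)^i$, $i=0,1,\dots$.

### 3.4 Efficiency Analysis

A step costs $O(n^3n_3+n^2n_3^2+n_3^3)$ operations, and Stage 1 is performed once. Stages 1 and 2 use neither $r$ nor the ranks $R_k$. Theorem 4 bounds the number of steps.

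## 4 Theoretical Guarantees

### 4.1 Polynomial Size Condition

**Definition 4** (size condition). *The model has size $\kappa\ge2$ if*

$$n_3\le\kappa,\qquad p\ge\kappa^{-1},\qquad \kappa^{-1}\le\theta_k\le\kappa\ \text{ and }\ \lambda_k\ge\kappa^{-1}\quad(k\le r),$$

*the entries of $\mathcal E_0$ are bounded by $\kappa/\sqrt n$, and $\|\Sigma\|\le\kappa^5$ whenever $\Sigma$ is present.*

We write $\mathrm{poly}$ for $\kappa^C$, where the absolute constant $C$ may change between occurrences. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot n^{-c_0}$ for an absolute $c_0>0$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. The hypothesis $n\ge\kappa^{C_0}$ below refers to a sufficiently large absolute constant $C_0$, so $\kappa$ may be a small power of $n$.

### 4.2 Main Results

**Theorem 1** (Limit Theorem). *Let $\mathcal Y$ be as in Section 3.2, with size $\kappa$. Then w.h.p. both $\|\Gamma(\mathcal Y)-\mathbb E\Gamma(\mathcal Y)\|$ and $\sup_{|a|=1}|f_n(a)-f(a)|$ are negligible.*

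Let $W_7$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. It is orthogonal, being a normalized classical weighing matrix [Geramita and Seberry, 1979].

**Theorem 2** (Trap Theorem). *Let $\mathcal Y=\mathcal T_0$ be homogeneous, with $n_3=r$, size $\kappa$ and $n\ge\kappa^{C_0}$. Let $m\ge1$ satisfy $7^m\le r$ and $4^m\theta\le1-1/\kappa$. Let $W$ be a column permutation of a block-diagonal matrix whose blocks are $W_7^{\otimes m}$ (at least once) or $1$. With probability at least $1-1/\kappa$:*

*a) For all orthogonal $Q$ with $|Q-W|\le1/\mathrm{poly}$,*

$$F_n(Q)\ge F_n(W)+|Q-W|/\mathrm{poly}. \tag{5}$$

*b) Each slice belonging to a block $W_7^{\otimes m}$ has rank $4^mR$, and nuclear norm at least $0.7\cdot2^m$ times that of any true slice. Hence $W$ is a trap.*

*c) Stage 3, started within $1/\mathrm{poly}$ of $W$, converges to $W$.*

For $m=1$, there are $r^{(6/7-o(1))r}$ ways to choose $\lfloor r/7\rfloor$ disjoint sets of seven columns. Different choices give transforms that are not related by reordering or signs. By Markov's inequality, at least half of them are traps with probability at least $1-2/\kappa$.

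**Theorem 3** (No-Trap Theorem). *Let $\mathcal Y=\mathcal T_0+\sigma\mathcal G$ with $\mathcal T_0$ homogeneous and $n_3=r$. Suppose that $\theta>0$ and $\theta+\sigma^2\ge1/2$.*

*a) For every $r$, the local minimizers of $F$ are exactly the signed permutations.*

*b) Fix $r,\sigma,\theta$ and $\varepsilon>0$, and let $n\to\infty$ with $R/n\to\theta$. With probability tending to one, every $Q$ that minimizes $F_n$ over its $\varepsilon$-neighborhood is within $\varepsilon$ of a signed permutation. If $\sigma=0$ and $\theta<1$, every such $Q$ is a signed permutation.*

**Theorem 4** (Convergence Theorem). *Let the model have size $\kappa$, with $n\ge\kappa^{C_0}$. There are parameters for Algorithm 1, depending only on $\kappa$, with $N_1N_2\le\mathrm{poly}$ and $\omega\ge1/\mathrm{poly}$, such that from any initial $D$ the following holds with probability at least $1-1/\kappa$.*

*a) Each of $d_1^0,\dots,d_r^0$ is, up to sign, within $1/\kappa$ of a column of the output of Stage 2.*

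*b) Suppose also that the data are clean, $n_3=r$, and all $\theta_k\le1-1/\kappa$. Then there is a signed permutation $\Pi$ such that the iterates of Stage 3 satisfy $|D_i-D_0\Pi|\le\mathrm{poly}\cdot(1-\omega)^i$.*

Part a) imposes no relation between $p$ and the ranks. The transform can therefore be learned from fewer entries than the tensor has degrees of freedom.

Part a) also transfers to regularized recovery. Suppose $n_3=r$ and the learned columns have error at most $\varepsilon$. Minimize the sum of (1), a ridge term $\frac\nu2|\mathcal T|^2$, and any closed convex data term, such as a completion constraint or an $\ell_1$ loss. Let $\hat{\mathcal T}$ and $\mathcal T^\circ$ be the solutions for the learned and the true transform. The two objectives differ by at most $r\varepsilon\sqrt n\,|\mathcal T|$, so strong convexity gives

$$\nu\,|\hat{\mathcal T}-\mathcal T^\circ|^2\le r\varepsilon\sqrt n\,\big(|\hat{\mathcal T}|+|\mathcal T^\circ|\big).$$

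For fixed $r,\nu$ and solutions of the natural size $\sqrt n$, the relative difference is $O(\sqrt\varepsilon)$.

## 5 Conclusion

For homogeneous Gaussian-factor tensors, the ATNN objective has traps below rank $n/4$ once $r\ge7$, while its limit has none from rank $n/2$ on. Added noise and small random rotations make the alternating iteration globally convergent under the size condition. The noiseless landscape for $1/4\le R/n<1/2$ remains open. We have not analyzed the full ADMM with its multiplier, and we do not prove exact tensor recovery from degraded data. The exponents hidden in $\mathrm{poly}$ have not been optimized.

# Supplementary Material

## A Proof of Theorem 1

Equation (7) below is the known equation for the free convolution of a semicircle law and a free compound Poisson law [Nica and Speicher, 2006]. We derive it with an error bound, using standard resolvent and interpolation methods [Lytova and Pastur, 2009]. We may assume that $\kappa$ is at most a small power of $n$, since otherwise the claim is vacuous.

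**Gram matrix.** Tubes of $\mathcal Y$ that share neither a row nor a column are independent. Every entry has fourth moment at most $\mathrm{poly}/n^2$. Hence every entry of $\Gamma(\mathcal Y)$ has variance at most $\mathrm{poly}/n$, which proves the first claim.

**Resolvent.** Fix a unit $a$, and let $d=D_0a$ and $X=\mathcal Y(d)$. Put $\ell=n^{1/100}$ and take $\eta\in[1/\ell,\ell]$. In this section $O(\cdot)$ hides a factor $\mathrm{poly}\cdot\ell^4$. Define

$$\mathsf R=\left(\begin{bmatrix}0&X\\X^T&0\end{bmatrix}-\mathrm i\eta\right)^{-1},\qquad K=(XX^T+\eta^2)^{-1},\qquad g_n=\frac\eta n\operatorname{tr}K .$$

Each diagonal block of $\mathsf R$ has trace $\mathrm ing_n$, and its upper right block is $KX$. With $s_i$ the singular values of $X$,

$$1-\eta g_n=\frac1n\langle X,KX\rangle=\frac1n\sum_i\frac{s_i^2}{s_i^2+\eta^2},\qquad f_n(a)=\frac2\pi\int_0^\infty(1-\eta g_n)\,d\eta. \tag{6}$$

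The randomness splits into $2n$ independent blocks. The $i$-th row block contains row $i$ of every $U_k$ and horizontal slice $i$ of $\Omega,\mathcal E_0,\mathcal G$. The $j$-th column block contains row $j$ of every $V_k$. Changing one block changes $X$ by a matrix of rank at most one. By interlacing, $\frac1n\sum_i\phi(s_i)$ then changes by at most $b/n$ whenever $\phi$ is monotone with values in $[0,b]$. In particular, $\operatorname{Var}g_n\le1/(n\eta^2)$.

**Gaussian noise.** Suppose first that $X=\mathcal T_0(d)+\sigma G$, where $\sigma=\sigma(a)$ and $G$ has independent $N(0,1/n)$ entries. Let $\bar g=\mathbb Eg_n$. The matrix $\mathcal T_0(d)$ is a sum of independent terms $buv^T$, and $R_k$ of them have $b=\sqrt{\lambda_k}a_k$.

For one such term, let $\mathsf R_0$ be the resolvent with that term removed. Put

$$E=\begin{bmatrix}u&0\\0&v\end{bmatrix},\quad J=\begin{bmatrix}0&b\\b&0\end{bmatrix},\quad M=E^T\mathsf RE,\quad M_0=E^T\mathsf R_0E .$$

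The variance of Gaussian quadratic forms, together with the bounds above, gives $\mathbb E\|M_0-\mathrm i\bar gI\|^2\le C/(n\eta^2)$. The resolvent identity $M=M_0-M_0JM$ can be written as

$$(I+\mathrm i\bar gJ)M=\mathrm i\bar gI+(M_0-\mathrm i\bar gI)(I-JM).$$

Since $\|(I+\mathrm i\bar gJ)^{-1}\|\le1$ and $\|M\|\le\|E\|^2/\eta$, the off-diagonal entry yields

$$\mathbb E\,b\,u^TKXv=\frac{b^2\bar g^2}{1+b^2\bar g^2}+O(n^{-1/2}).$$

Write $j'=n+j$. Gaussian integration by parts gives

$$\frac\sigma n\mathbb E\langle G,KX\rangle=-\frac{\sigma^2}{n^2}\sum_{i,j}\mathbb E\big(\mathsf R_{ii}\mathsf R_{j'j'}+\mathsf R_{ij'}^2\big)=\sigma^2\bar g^2+O(n^{-1}).$$

Summing in (6), we get $1-\eta\bar g=\psi_a(\bar g)+O(n^{-1/2})$. As $\psi_a$ is nondecreasing, $\eta|\bar g-g(\eta)|=O(n^{-1/2})$, where $g(\eta)>0$ solves

$$\eta g+\psi_a(g)=1. \tag{7}$$

**General noise.** Given $\mathcal T_0$, the entries of $N=(\mathcal Y_0-\mathcal T_0)(d)$ are independent and centered. Write their conditional variances as $\sigma_0^2/n+V_{ij}$, where $\sigma_0^2/n$ is the unconditional variance. Replace $N$ by $\sqrt t\,N+\sqrt{1-t}\,\sigma_0G$, with a new Gaussian matrix $G$. Taylor expansion in each entry gives

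$$\frac d{dt}\mathbb Eg_n=\frac12\sum_{i,j}\mathbb E\,V_{ij}\,\partial_{ij}^2g_n+O(n^{-1/2}),$$

because $|\partial_{ij}^3g_n|\le C/(n\eta^4)$ and $\sum\mathbb E|N_{ij}|^3\le\mathrm{poly}\cdot\sqrt n$. Moreover,

$$\mathrm in\,\partial_{ij}^2g_n=(\mathsf R^2)_{ii}\mathsf R_{j'j'}+\mathsf R_{ii}(\mathsf R^2)_{j'j'}+2\mathsf R_{ij'}(\mathsf R^2)_{ij'},$$

so $|\sum V_{ij}\partial_{ij}^2g_n|\le C\|V\|/\eta^3$.

The matrix $V$ is $(1-p)/p$ times a convex combination of matrices $V'$, one per frontal slice, with entries $\langle x_i,y_j\rangle^2-\mathbb E\langle x_i,y_j\rangle^2$. Here the $x_i,y_j$ are independent centered Gaussian vectors of dimension at most $\kappa^2n$, with $\operatorname{Cov}x_i\preceq I/n=\operatorname{Cov}y_j$. For $i\ne k$,

$$\mathbb E_{y_j}V'_{ij}V'_{kj}=n^{-2}\big[(|x_i|^2-\mathbb E|x_i|^2)(|x_k|^2-\mathbb E|x_k|^2)+2\langle x_i,x_k\rangle^2\big],$$

which has $L^2$ norm at most $\mathrm{poly}/n^3$. In $\mathbb E\operatorname{tr}(V'V'^T)^2$, the terms with two distinct rows and two distinct columns therefore contribute at most $\mathrm{poly}/n^2$. The remaining terms contribute at most $\mathrm{poly}/n$. Thus $\mathbb E\|V\|\le\mathrm{poly}\cdot n^{-1/4}$, and making the noise Gaussian changes $\mathbb Eg_n$ by $O(n^{-1/4})$.

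**Integration.** By (7), Fubini's theorem and integration by parts,

$$\int_0^\infty\psi_a(g(\eta))\,d\eta=\int_0^\infty\psi_a'(g)\frac{(1-\psi_a(g))_+}{g}\,dg=\int_0^\infty\frac{h(\psi_a(g))}{g^2}\,dg.$$

We have $1-\eta g_n\le\min(1,\|\Gamma(\mathcal Y)\|/\eta^2)$ and $\psi_a(g(\eta))\le\min(1,\mathrm{poly}/\eta^2)$. So restricting the integrals to $[1/\ell,\ell]$ has negligible cost, and $\mathbb Ef_n(a)-f(a)$ is negligible uniformly in unit $a$.

By the bounded differences inequality, the restricted integral in (6) deviates from its mean by more than $1/\ell$ with probability at most $2e^{-n/\ell^4}$. Take a union bound over a $1/\ell$-net of the sphere with at most $(3\ell)^{n_3}$ points. Both $f_n$ and $\mathbb Ef_n$ are $\mathrm{poly}$-Lipschitz w.h.p., which completes the proof. ∎

## B Proof of Theorem 2

In this section $n_3=r$ and $\mathcal Y=\mathcal T_0$. The matrix $W$ is either as in Theorem 2, or a signed permutation. In the second case the model need not be homogeneous, and we assume all $\theta_k\le1-1/\kappa$. We write $\Delta_{\rm on}$ and $\Delta_{\rm off}$ for the parts of a matrix $\Delta$ on and off the support of $W$. We call $\Delta$ *tangent* if $\Delta W^T$ is skew-symmetric.

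**Lemma 1** (rigidity). *There is an absolute $c_1>0$ such that $|\Delta_{\rm off}|\ge c_1|\Delta|$ for all tangent $\Delta$.*

*Proof.* First let $W=W_7$, and suppose $\Delta_{ik}=W_{ik}x_{ik}$ is tangent. Two rows $i,j$ of $W$ share exactly two columns $k,l$, and these columns share only those rows. Orthogonality of $W$ and skew-symmetry of $\Delta W^T$ and $W^T\Delta$ give

$$x_{ik}+x_{jk}=x_{il}+x_{jl},\qquad x_{ik}+x_{il}=x_{jk}+x_{jl}.$$

Hence $x_{ik}=x_{jl}$ and $x_{il}=x_{jk}$.

Write $x(i;d)=x_{i,i+d}$, with indices modulo 7. For $d\in\{1,2,4\}$, rows $i$ and $i+d$ share columns $i+d$ and $i+2d$. So $x(i;d)=x(i+d;d)$ and $x(i;2d)=x(i+d;0)$. Thus $x$ is constant on the support. The diagonal of $\Delta W^T$ vanishes, so $\Delta=0$.

For general $W$, the map $\mathcal R\Delta=W\Delta^TW$ is a self-adjoint involution, and $(I-\mathcal R)/2$ projects onto the tangent matrices. Let $\mathcal R_W$ be the compression of $\mathcal R$ to the support of $W$. We have shown that the spectrum of $\mathcal R_{W_7}$ lies in $[-\mu,1]$ for some $0\le\mu<1$.

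The assignment $W\mapsto\mathcal R_W$ respects tensor products and direct sums, and the interval $[-\mu,1]$ is closed under multiplication. Permutations and sign changes do not affect the spectrum. So the same inclusion holds for every $W$ under consideration. It follows that $|\Delta_{\rm on}|^2\le\frac{1+\mu}2|\Delta|^2$ for tangent $\Delta$. ∎

**Lemma 2** (sharpness). *Inequality (5) holds w.h.p.*

*Proof.* Let $q$ be a row of $W$, with support $S$. Almost surely, $X=\sum_kq_kB_k$ has rank $\sum_{k\in S}R_k$, and its column and row spaces contain those of each $B_k$ with $k\in S$. Let $Z$ be the partial isometry in its polar decomposition. Let $P_1,P_2$ project onto the orthogonal complements of its column and row spaces. Put $z_k=\langle Z,B_k\rangle/n$. The subgradient inequality for the nuclear norm gives

$$f_n(q+b)\ge f_n(q)+\langle z,b\rangle+\frac1n\Big\|\sum_{k\notin S}b_kP_1B_kP_2\Big\|_* . \tag{8}$$

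Condition on the slices in $S$. The projected slices are $n'/n$ times those of a Gaussian-factor tensor of side $n'\ge n/\kappa$ and size $\kappa$. Its limit (2) is at least $1/\mathrm{poly}$ on the unit sphere, as one sees by integrating over $1\le g\le2$. By Theorem 1, w.h.p. the last term of (8) is at least $|b_{S^c}|/\mathrm{poly}$ for all $b$.

Next we show that $z-f_n(q)q$ is negligible w.h.p. For $k\notin S$, the coordinate $z_k$ is conditionally centered with variance at most $n^{-2}$. If $S$ is a singleton, nothing more is needed. Otherwise the model is homogeneous, and $f$ is a concave symmetric function of the squares $a_k^2$. Hence $q$ maximizes $f$ among unit vectors supported on $S$. Since $\langle z,a\rangle\le f_n(a)$ for all $a$, Theorem 1 shows that $|z_S|$ exceeds $f_n(q)=\langle z_S,q\rangle$ by a negligible amount. This proves the claim.

Sum (8) over the rows, with $\Delta=Q-W$. Using $\langle q,b\rangle=-|b|^2/2$ when $|q+b|=1$, we obtain

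$$F_n(Q)-F_n(W)\ge|\Delta_{\rm off}|/\mathrm{poly}-\mathrm{poly}\cdot|\Delta|^2-(\text{negligible})\,|\Delta|.$$

The matrix $\Delta$ is within $|\Delta|^2/2$ of a tangent matrix. So Lemma 1 gives $|\Delta_{\rm off}|\ge c_1|\Delta|-|\Delta|^2$, and (5) follows. ∎

We now rewrite the step (4), for any tensor $\mathcal Y$. Let $\Gamma=D_0^T\Gamma(\mathcal Y)D_0$. The matrix $(\mathcal Y(d_j)-Z_j)/\tau$ has the singular vectors of $\mathcal Y(d_j)$ and singular values $\min(s/\tau,1)$. Let $\Xi_{jk}$ be its inner product with $\mathcal Y(d_k^0)/n$. Then $Q^+$ is an orthogonal polar factor of

$$M=Q\Gamma-\tau\Xi . \tag{9}$$

Since $s-s\min(s/\tau,1)\le\tau/4$, the rows of $\Xi$ satisfy

$$\langle\Xi_j,a\rangle\le f_n(a)\ \text{ for all }a,\qquad\langle\Xi_j,q_j\rangle\ge f_n(q_j)-\tau/4 . \tag{10}$$

The next lemma adapts the analysis of geometric step sizes for sharp functions [Davis et al., 2018].

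**Lemma 3** (local convergence). *Suppose that (5) holds and $I/\mathrm{poly}\preceq\Gamma\preceq\mathrm{poly}\cdot I$. For suitable $\tau_0,\omega=1/\mathrm{poly}$, Stage 3 started within $1/\mathrm{poly}$ of $W$ satisfies $|Q_i-W|\le\mathrm{poly}\cdot\tau_i$.*

*Proof.* Write $|X|_\Gamma^2=\operatorname{tr}X\Gamma X^T$, $d=|Q-W|_\Gamma$ and $d_+=|Q^+-W|_\Gamma$. By (10), $\|\Xi\Gamma^{-1}\|\le K_1=\mathrm{poly}$. For $K_1\tau<1$, this gives $M^TM\succeq(1-K_1\tau)^2\Gamma^2$, and hence $S=(M^TM)^{1/2}\succeq(1-K_1\tau)\Gamma$. Since $M=Q^+S$,

$$|Q^+-W|_S^2=2\langle M,Q^+-W\rangle=d^2-|Q-Q^+|_\Gamma^2-2\tau\langle\Xi,Q^+-W\rangle .$$

Split $Q^+-W=(Q^+-Q)+(Q-W)$. Complete the square for the first part, and apply (10) and (5) to the second. For $Q$ in the neighborhood where (5) holds, this gives

$$(1-K_1\tau)d_+^2\le d^2-2\gamma_0\tau d+K_2\tau^2,$$

with $1/\mathrm{poly}\le\gamma_0\le1\le K_2\le\mathrm{poly}$.

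Put $K=2K_2/\gamma_0$. The right side is convex in $d$. Checking the endpoints shows that it is at most $(1-\gamma_0/K)K^2\tau^2$ for $0\le d\le K\tau$. Choose $\tau_0\le\gamma_0/(2KK_1)$ so small that $d\le K\tau_0$ places $Q$ in the neighborhood of (5). With $\omega=\gamma_0/(4K)$, the bound $d\le K\tau_i$ implies $d_+\le K\tau_{i+1}$. Induction finishes the proof. ∎

Lemma 2 proves Theorem 2 a). Lemma 3 proves c), since $\Gamma$ is close to $\operatorname{diag}(\theta_k\lambda_k)$ by Theorem 1.

For b), a row $q$ of $W_7^{\otimes m}$ has $w=4^m$ nonzero entries of equal modulus, so its slice has rank $wR$. When $w\theta\le1$, direct integration of (2) gives $f(q)=\sqrt w\,\theta(1-w\theta/4)$. This is at least $\frac34 2^m$ times the value for $w=1$. Theorem 1 transfers the comparison to $f_n$. ∎

## C Proof of Theorem 3

### C.1 A Second-Variation Inequality

Assume that $\mathcal Y$ is balanced. We combine concavity in the squared coordinates, in the spirit of Belkin et al. [2018], with a rotation about one entry, as in Jin [2026].

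Fix $Q$. Put $P_{il}=Q_{il}^2$ and $w_i(g)=\frac2\pi(1-\psi_{q_i}(g))_+$. With $x=\lambda_lP_{il}g^2$, define

$$\alpha_{il}=\theta_l\lambda_l\int_0^\infty w_i\,\frac{4x}{(1+x)^3}\,dg,\qquad\beta_{il}=\theta_l\lambda_l\int_0^\infty w_i\,\frac{x(2+x)}{(1+x)^2}\,dg .$$

When $0<\beta_{il}<\infty$, the ratio $\rho_{il}=\alpha_{il}/\beta_{il}$ is a weighted average of the decreasing function $4/((1+x)(2+x))$.

Choose a *pivot* $(j,k)$ and put $t=P_{jk}$. Its *cross* consists of the other positions $e$ in row $j$ or column $k$. Note that $P_e\le1-t$ and $\sum_eP_e=2(1-t)$. Let

$$v=Qe_k,\qquad A=e_jv^T-ve_j^T,\qquad Q(u)=e^{uA}Q .$$

Only row $j$ and the rows with $Q_{ik}\ne0$ move along this curve.

**Lemma 4.** *Suppose $w_i$ is integrable for every moving row. Then $F(Q(u))\le F(Q)-\Lambda(u)$ for a $C^2$ function $\Lambda$ with $\Lambda(0)=0$ and*

$$\tfrac12\big(\Lambda''(0)+Q_{jk}\Lambda'(0)\big)\ge\Theta:=(1-t)^2(\alpha_{jk}+\beta_{jk})-\sum_eP_e\big((1-t)\beta_e-t\alpha_e\big). \tag{11}$$

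*Proof.* The function $h$ is concave, with $h'(x)=(1-x)_+$. By its tangent inequality and (3), we can take $\Lambda(u)=\sum_{i,l}[\phi_{il}(Q_{il}(u))-\phi_{il}(Q_{il})]$, summed over the moving rows, where

$$\phi_{il}(z)=\theta_l\int_0^\infty w_i\,\frac{\lambda_l^2z^4g^2}{1+\lambda_lz^2g^2}\,dg .$$

Dominated convergence shows that $\phi_{il}$ is $C^2$, with $\phi'_{il}(Q_{il})=2Q_{il}\beta_{il}$ and $\phi''_{il}(Q_{il})=2(\alpha_{il}+\beta_{il})$. At $u=0$,

$$\dot Q=e_je_k^T-vq_j^T,\qquad\ddot Q+Q_{jk}\dot Q=2Q_{jk}e_je_k^T-e_jq_j^T-ve_k^T .$$

The last matrix equals $-Q$ on the cross and vanishes elsewhere. Hence the left side of (11) equals

$$\sum_{i,l}(\alpha_{il}+\beta_{il})\dot Q_{il}^2-\sum_e\beta_eP_e.$$

Keep only the pivot and its cross in the first sum. There $\dot Q_{jk}^2=(1-t)^2$ and $\dot Q_e^2=tP_e$, which gives (11). ∎

At a local minimizer of $F$, the function $\Lambda$ has a local maximum at $0$. So every pivot covered by Lemma 4 must have $\Theta\le0$.

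### C.2 Bounds on the Ratios

Now adopt the hypotheses of Theorem 3. The tensor is balanced at level $\theta+\sigma^2$.

**Lemma 5.** *Let an entry have squared value $P\in(0,1)$. Then the weight $w$ of its row is integrable, and its ratio $\rho$ satisfies the following bounds.*

*i) $\rho\ge0.4$ if $P\le1/2$; $\rho>0.37$ if $P\le6/11$; and $\rho>0.31$ if $P\le2/3$.*

*ii) If the entry has the largest modulus in its row, then $\rho>1$ for $P\le1/3$ and $\rho>0.7$ for $P\le5/11$.*

*Proof.* Put $z=g^2$, and let $t_l$ be the squared entries of the row. Write $\varphi\succeq\varphi'$ if $\varphi-\varphi'$ is nonnegative and nondecreasing in $z$. Differentiation shows that $z/(1+bz)\succeq z/(1+b'z)$ for $0\le b\le b'$. Since $\theta+\sigma^2\ge1/2$,

$$\psi\succeq\frac12\sum_l\frac{t_lz}{1+t_lz}. \tag{12}$$

We use one comparison principle. If $w$ is a nonincreasing function times $w_0$, then $\rho$ is at least the ratio computed with $w_0$ in place of $w$. This is Chebyshev's association inequality, because $\rho$ averages a decreasing function. Below, $x=Pz=u^2$.

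For i), the other entries have $t_l\le1-P$. So (12) gives

$$1-\psi=\frac12\Big(\frac1{1+Pz}+\frac1{1+(1-P)z}\Big)-\chi,\qquad\chi\succeq0 .$$

Thus $w$ is integrable. It is also a nonincreasing function times $w_0=1/(1+b^2x)$, where $b^2=\min(1,(1-P)/P)$. Partial fractions give

$$\int_0^\infty\frac{4x\,w_0}{(1+x)^3}\,du=\frac{\pi(1+3b)}{4(1+b)^3},\qquad\int_0^\infty\frac{x(2+x)\,w_0}{(1+x)^2}\,du=\frac{\pi(2+3b)}{4b(1+b)^2}.$$

Hence $\rho\ge\frac b{1+b}\cdot\frac{1+3b}{2+3b}$, which increases with $b$. Its values at $b^2=1,\frac56,\frac12$ are $0.4$, $0.376\ldots$ and $0.313\ldots$.

For ii), suppose $P\le1/(2+2\nu)$. All $t_l\le P$, so (12) gives $\psi\succeq(1+\nu)x/(1+x)$. Thus $w$ is a nonincreasing function times $w_0=(1-\nu x)_+/(1+x)$. With $\vartheta=\arctan\nu^{-1/2}$, integration gives

$$\rho\ge\frac{2(1-\nu)\vartheta+\sqrt\nu\,\big(2-\frac{8\nu}{3(1+\nu)^2}\big)}{(5+9\nu)\vartheta-\sqrt\nu\,\frac{11+9\nu}{1+\nu}} .$$

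For $\nu=1/2$, this is $1.9505\ldots/1.7687\ldots>1$. For $\nu=1/10$, it is $2.838\ldots/4.039\ldots>0.7$. ∎

### C.3 Completion of the Proof

Suppose $Q$ is not a signed permutation. Among the entries with $0<P_{il}<1$, choose a pivot that maximizes $\beta$. Within a row, $\beta$ increases strictly with $P$, so the pivot has the largest modulus in its row. Every moving row has an entry with $0<P<1$, so Lemma 4 applies.

Write $\rho$ for the ratio of the pivot. We claim that every nonzero entry $e$ of the cross satisfies

$$(1-t)(1-\rho)<2t\rho_e . \tag{13}$$

This follows from Lemma 5 and $P_e\le1-t$, in five cases.

| Range of $t$ | $\rho$ at least | $\rho_e$ at least | Left side at most | Right side exceeds |
|---|---|---|---|---|
| $(0,1/3]$ | $1$ | positive | $0$ | $0$ |
| $(1/3,5/11]$ | $0.7$ | $0.31$ | $0.2$ | $0.206$ |
| $(5/11,1/2]$ | $0.4$ | $0.37$ | $0.328$ | $0.336$ |
| $(1/2,2/3]$ | $0.31$ | $0.4$ | $0.345$ | $0.4$ |
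| $(2/3,1)$ | $0$ | $0.4$ | $0.334$ | $0.533$ |

Using $\beta_e\le\beta_{jk}$ and (13), we obtain

$$(1-t)\beta_e-t\alpha_e\le\beta_{jk}(1-t-t\rho_e)_+<\tfrac12(1-t)(\alpha_{jk}+\beta_{jk}).$$

Since $\sum_eP_e=2(1-t)$, it follows that $\Theta>0$. So $Q$ is not a local minimizer. The continuous function $F$ attains its minimum, and it takes the same value at all signed permutations. This proves a).

For b), Theorem 1 and the joint continuity of (2) in $(\theta,a)$ show that $F_n\to F$ uniformly, in probability. Fix $0<\varepsilon'\le\varepsilon$. By a), the continuous function

$$Q\mapsto F(Q)-\min_{|Q'-Q|\le\varepsilon}F(Q')$$

has a positive minimum on the compact set of matrices at distance at least $\varepsilon'$ from all signed permutations. With probability tending to one, the corresponding function for $F_n$ is also positive there. This gives the first assertion. If $\sigma=0$ and $\theta<1$, take $\varepsilon'$ below the radius in Lemma 2, which does not depend on $n$. Then (5) gives the second assertion. ∎

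## D Proof of Theorem 4

The case $n_3=1$ is trivial, so assume $n_3\ge2$. Put $c=3+\|\mathbb E\Gamma(\mathcal Y_0)\|\le\kappa^5$ and $\Sigma=cI-\mathbb E\Gamma(\mathcal Y_0)$. The tensor $\mathcal Y_0+\mathcal G\times_3\Sigma^{1/2}$ is balanced at level $c$. Let $f$ and $F$ be its limiting functions.

The matrix square root is Lipschitz on matrices $\succeq3I$. So, by Theorem 1, the tensor $\mathcal Y$ of Stage 1 differs from this balanced tensor by one with negligible Gram matrix, w.h.p. We may therefore condition on data for which $\Gamma(\mathcal Y)-cI$ and $\sup_{|a|=1}|f_n-f|$ are negligible.

### D.1 Geometry of the Limit

For unit $a$, we have $cg^2/(1+g^2)\le\psi_a(g)\le cg^2$. Thus $w_i$ vanishes for $g^2\ge1/2$ and is at least $1/\pi$ for $g^2\le1/(2c)$. Consequently,

$$\alpha_{il}\ge\tfrac{16}{15}\beta_{il},\qquad P_{il}/L_0\le\beta_{il}\le L_0P_{il}\qquad(l\le r), \tag{14}$$

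with $L_0=\mathrm{poly}$. For $l>r$, we have $\alpha_{il}=\beta_{il}=0$.

Let $g_*$ solve $\psi_a(g_*)=1$. Then $g_*^2\in[1/c,1/2]$, $\psi_a'(g_*)\ge1$, and

$$\frac\pi2f(a)=\int_0^{g_*}\frac{\psi_a-\psi_a^2/2}{g^2}\,dg+\frac1{2g_*}.$$

By the implicit function theorem and homogeneity, $f$ is smooth on $1/2\le|a|\le2$, with derivatives up to order three bounded by $\mathrm{poly}$.

Define the skew-symmetric gradient $y(Q)$ and the symmetric Hessian $H(Q)$ by

$$F(e^AQ)=F(Q)+\langle y(Q),A\rangle+\tfrac12\langle A,H(Q)A\rangle+O(|A|^3).$$

Put $F_*=\sum_{k\le n_3}f(e_k)$ and $\delta(Q)=\max_{k\le r}(1-\max_jP_{jk})$.

**Lemma 6.** *We have $\delta(Q)/\mathrm{poly}\le F(Q)-F_*\le\mathrm{poly}\cdot\delta(Q)$. Moreover, for $0<\varepsilon\le1$ there is $\gamma=\varepsilon^2/\mathrm{poly}$ such that $F(Q)\ge F_*+\varepsilon$ implies $|y(Q)|\ge\gamma$ or $\lambda_{\min}(H(Q))\le-\gamma$.*

*Proof.* For unit $a$ and $t_k=a_k^2$, formula (3) gives

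$$\psi_a-\sum_kt_k\psi_{e_k}=\sum_{k\le r}\frac{\theta_k\lambda_k^2g^4\,t_k(1-t_k)}{(1+\lambda_kg^2)(1+\lambda_kt_kg^2)} .$$

The tangent inequality for $h$ at $\psi_a$ then yields

$$f(a)-\sum_kt_kf(e_k)\ge\sum_{k\le r}t_k(1-t_k)/\mathrm{poly}.$$

Summing over the rows proves the lower bound.

On the sphere, $f$ is a $\mathrm{poly}$-Lipschitz function of $t_1,\dots,t_r$ alone. If $\delta(Q)<1/2$, the first $r$ columns of $P$ are entrywise within $\delta(Q)$ of those of a permutation matrix. This proves the upper bound, which is trivial when $\delta(Q)\ge1/2$.

Now suppose $F(Q)\ge F_*+\varepsilon$. Some entry in the first $r$ columns has $1/n_3\le P_{il}\le1-\delta_1$, where $\delta_1=\varepsilon/\mathrm{poly}$. We may assume $\delta_1\le1/(n_3L_0^2)$. Choose the pivot to maximize $\beta$ among the entries with $P_{il}\le1-\delta_1$.

By (14), $\beta_{jk}\ge1/(n_3L_0)$ and $t\ge\delta_1$. Every entry of the cross therefore has $P_e\le1-\delta_1$, and so $\beta_e\le\beta_{jk}$. Hence

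$$\Theta\ge(1-t)^2(\alpha_{jk}-\beta_{jk})\ge\delta_1^2\beta_{jk}/15 .$$

Along the curve of Lemma 4, we have $\dot F=-\Lambda'(0)$ and $\ddot F\le-\Lambda''(0)\le|\dot F|-2\Theta$. Since $|A|\le\sqrt2$, the claim follows. ∎

### D.2 The Steps Follow the Gradient

For $|b|\le1/2$, (10) gives $\langle\Xi_j,b\rangle\le f_n(q_j+b)-f_n(q_j)+\tau/4$. Therefore

$$\langle\Xi_j-\nabla f(q_j),b\rangle\le\mathrm{poly}\cdot|b|^2+\tau/4+\zeta,$$

where $\zeta$ is negligible. Optimizing over $b$ gives $|\Xi_j-\nabla f(q_j)|\le\mathrm{poly}\cdot\sqrt{\tau+\zeta}$.

Put $s=\tau/c$. Expanding the polar factor of (9), and enlarging $\zeta$ to cover $\Gamma-cI$, we obtain

$$Q^+=e^{-s(y(Q)+E)}Q,\qquad|E|\le\mathrm{poly}\cdot\big(\sqrt{\tau+\zeta}+\zeta/\tau\big). \tag{15}$$

Choose $L=\mathrm{poly}\ge1$ to bound $|F|$, $\|H\|$, and the Lipschitz constants of $y$ and $H$. We also require

$$|y(e^AQ)-y(Q)-H(Q)A|\le L\big(|A|^2+|A|\,|y(Q)|\big). \tag{16}$$

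The last term accounts for the commutator in a product of exponentials.

We fix the parameters in the following order.

1. Take $\varepsilon=1/\mathrm{poly}$, as specified in D.4. This determines $\gamma$.
2. Fix the product $N_2\tau=\mathrm{poly}$ so that $S=N_2s\ge20000\,Ln_3^2/\gamma^2$ for every $c\le\kappa^5$.
3. Take $\xi=1/\mathrm{poly}$ sufficiently small in terms of these choices.
4. Take $\tau=1/\mathrm{poly}$ so small, and then $C_0$ so large, that $sL\le1/2$ and $|E|\le\xi^2$ in (15).

By (15), every step then satisfies

$$F(Q^+)\le F(Q)-\tfrac s2|y(Q)|^2+\tfrac s2\xi^4 . \tag{17}$$

### D.3 Progress in One Round

The next argument is a variant of the analysis of perturbed gradient descent [Jin et al., 2017].

**Lemma 7.** *If a round starts at $\bar Q$ with $F(\bar Q)\ge F_*+\varepsilon$, it decreases $F$ by at least $100L\xi^2$ in expectation.*

*Proof.* Let $\bar y=|y(\bar Q)|$. Let $Q_0=e^{-\xi A}\bar Q,Q_1,\dots$ be the iterates of the round, and put $y_i=y(Q_i)$. The random rotation raises $F$ by at most $\xi\bar y+L\xi^2/2$.

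*Case 1: $\bar y\ge100L\xi$.* The rotation costs at most $\bar y^2/(99L)$. Also $|y_0|\ge0.99\,\bar y$ and $|y_{i+1}|\ge(1-sL)|y_i|-sL\xi^2$. So $|y_i|\ge\bar y/2$ for $i\le1/(4sL)$. By (17), the net decrease is at least

$$\frac{\bar y^2}{32L}-\frac{\bar y^2}{99L}-\frac{S\xi^4}2\ge100L\xi^2.$$

*Case 2: $\bar y<100L\xi$.* The round raises $F$ by at most $101L\xi^2$. Since $\bar y<\gamma$, Lemma 6 provides a unit eigenvector $v$ of $H(\bar Q)$ with eigenvalue $-\gamma'\le-\gamma$. Put $z_i=\langle y_i,v\rangle$. By (16),

$$z_0=\langle y(\bar Q),v\rangle+\gamma'\xi\langle A,v\rangle+O(L^2\xi^2).$$

The variable $\langle A,v\rangle$ is symmetric, and its modulus is at least $1/(2n_3)$ with probability at least $1/2$. So with probability at least $1/4$, we have $|z_0|\ge\gamma\xi/(3n_3)$.

On this event, suppose that the round decreases $F$ by less than $1000L\xi^2$. Then (17) gives

$$s\sum_{i<N_2}|y_i|^2\le2202\,L\xi^2 . \tag{18}$$

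By Cauchy–Schwarz, all iterates stay within $O(\xi\sqrt{LS})$ of $\bar Q$, and so $|y_i|=O(L\xi\sqrt{LS})$. Now (15) and (16) give

$$z_{i+1}=(1+s\gamma')z_i+O(sL^4S\xi^2).$$

For sufficiently small $\xi$, induction shows that $|z_i|\ge|z_0|$ for all $i$. The left side of (18) is then at least $S\gamma^2\xi^2/(9n_3^2)>2202\,L\xi^2$, a contradiction.

The expected decrease is therefore at least $(\frac14\cdot1000-\frac34\cdot101)L\xi^2\ge100L\xi^2$. ∎

### D.4 Completion of the Proof

Since $|F|\le L$, Lemma 7 and optional stopping show that the expected number of rounds until $F<F_*+\varepsilon$ is at most $\xi^{-2}$. With $N_1=\lceil4\kappa\xi^{-2}\rceil$, such an iterate occurs with probability at least $1-1/(4\kappa)$.

Because $F_n-F$ is negligible, the iterate kept by Stage 2 then has $F\le F_*+2\varepsilon$. By Lemma 6, it has $\delta(Q)\le\mathrm{poly}\cdot\varepsilon$, where this polynomial does not depend on $\varepsilon$. For $k\le r$,

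$$\min_{j,\pm}|d_j\pm d_k^0|^2=2\big(1-\max_j|Q_{jk}|\big)\le2\delta(Q).$$

A sufficiently small $\varepsilon=1/\mathrm{poly}$ proves a).

For b), Lemma 2 gives (5) at the identity for the clean tensor, w.h.p. It then holds at every signed permutation, since the objective is invariant under signed row permutations. Theorem 1 supplies the bounds on $\Gamma$ needed in Lemma 3. The starting radius in that lemma does not depend on $\varepsilon$, so we choose $\varepsilon$ small enough that the output of Stage 2 lies inside it. Lemma 3 now gives b).

For $C_0$ large, the failure probabilities sum to at most $1/\kappa$. ∎
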